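# Optimal random normalizing factors on the boundary of a Hölder class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal from a Hölder ball of smoothness $\beta$ is observed in white Gaussian noise of level $\varepsilon$. Lepski found the best $L_2$-accuracy that can be certified once a parametric hypothesis is accepted, provided the hypothesis contains an interior point of the ball. For integer $\beta$ we remove this proviso. One variational formula gives the optimal accuracy, up to constants, for every hypothesis that satisfies a local entropy bound and stays away from the sup-norm constraint, at all levels between a power of $\varepsilon$ and $1/e$. For a simple hypothesis of this kind, Lepski's rate is optimal if and only if the $\beta$-th derivative is strictly within its bounds on a set of positive measure. On the boundary a continuum of faster rates occurs, the fastest being parametric up to a logarithm. The upper bound holds for all $\beta>0$.

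## 1. Introduction

We observe
$$dX(t)=f(t)\,dt+\varepsilon\,dw(t),\qquad t\in[0,1],$$
where $w$ is a standard Wiener process and $\varepsilon\to0$. The signal belongs to $\Sigma=H(\beta,Q)\cap\{\|f\|_\infty\le L\}$, where $H(\beta,Q)$ is the Hölder class. For integer $\beta=k$ this class consists of the functions with Lipschitz $f^{(k-1)}$ and $|f^{(k)}|\le Q$ a.e. We write $\|\cdot\|$ for the $L_2$-norm. The minimax rate on $\Sigma$ is $\varphi_\varepsilon(\beta)=\varepsilon^{2\beta/(2\beta+1)}$.

**1.1. Random normalizing factors.** Consider a hypothesis $\mathbf H_0:f\in\Sigma_0\subset\Sigma$. Throughout, $a>0$ is fixed, the level satisfies $\varepsilon^a\le\alpha_\varepsilon\le e^{-1}$, and
$$x=\ln(1/\alpha_\varepsilon),\qquad\delta=\varepsilon\sqrt x .$$
The following notions are due to Lepski (1997). A *random normalizing factor* (r.n.f.) is a statistic $\varrho_\varepsilon$ with two values, $\varphi_\varepsilon(\beta)$ and a smaller positive *second value*. It belongs to $\Omega_\varepsilon$ if
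$$\limsup_{\varepsilon\to0}\ \alpha_\varepsilon^{-1}\sup_{f\in\Sigma_0}\mathbf P_f\{\varrho_\varepsilon=\varphi_\varepsilon(\beta)\}\le1 .$$
For $q>0$, the risk of an estimator $\tilde f$ is
$$R_\varepsilon(\tilde f,\varrho_\varepsilon)=\sup_{f\in\Sigma}\mathbf E_f\big(\varrho_\varepsilon^{-1}\|\tilde f-f\|\big)^q .$$

**Definition 1.** An r.n.f. $\hat\varrho_\varepsilon\in\Omega_\varepsilon$ with second value $r_\varepsilon$ is *optimal* if

1. $\limsup R_\varepsilon(f_\varepsilon^*,\hat\varrho_\varepsilon)<\infty$ for some estimator $f_\varepsilon^*$;
2. $\inf_{\tilde f}R_\varepsilon(\tilde f,\varrho_\varepsilon)\to\infty$ for every $\varrho_\varepsilon\in\Omega_\varepsilon$ with second value $o(r_\varepsilon)$.

Theorem 1 of Lepski (1997) concerns a family $\Sigma_0$ that depends Hölder continuously on a parameter in a compact subset of $\mathbf R^s$ (his assumptions A1–A3). It requires one member of the family to lie in $H(\beta,Q_1)$ with $Q_1<Q$ (assumption A4). For $q\ge2$ and $\alpha_\varepsilon\le2^{-5}$, the optimal second value is then
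$$\psi_\varepsilon=(\varepsilon^4x)^{\beta/(4\beta+1)} .$$

**1.2. Hypotheses without interior points.** Assumption A4 allows one to add independent bumps of either sign to a null function. On the boundary this may be impossible, and $\psi_\varepsilon$ can be too large by a power of $\varepsilon$.

We attach a radius $r_\varepsilon(f_0)$ to each $f_0\in\Sigma$. Under a local entropy bound on $\Sigma_0$, the second value $\sup_{\Sigma_0}r_\varepsilon(f_0)$ is attainable for every $\beta>0$. If moreover $\beta$ is an integer and $\sup_{\Sigma_0}\|f\|_\infty<L$, it is optimal for every $q>0$ (Theorem 1). Nothing is assumed about $f_0^{(\beta)}$ beyond $|f_0^{(\beta)}|\le Q$, and no logarithm is lost. Theorem 2 evaluates the radius. We do not prove a matching lower bound for non-integer $\beta$.

## 2. Relations to confidence sets and to hypothesis testing

By Markov's inequality, an r.n.f. with bounded risk gives a confidence ball that is honest over $\Sigma$. Hoffmann and Lepski (2002) developed random rates for anisotropic models. Adaptive confidence balls were studied by Baraud (2004), Cai and Low (2006), Robins and van der Vaart (2006), Bull and Nickl (2013) and, in $L_p$, Carpentier (2013). For smoothness classes, the obstruction computed in these papers is a global testing rate of the kind found by Ingster (1993).

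The closest work on dependence on the null point is that of Wei and Wainwright (2020). They bound the local testing radius in ellipsoids by localized Kolmogorov widths, and find faster rates near the boundary. Their tests use a projection only. Definition 2 below is in the same spirit, but it includes a constraint on the mean, which corresponds to a linear term in the test.

Wei, Wainwright and Guntuboyina (2019) treat cones. Their radius for the monotone cone is the discrete counterpart of Theorem 2(c) with $k=1$, $\eta=0$ and fixed level. Bellec (2016) constructs adaptive confidence balls under shape constraints. Balakrishnan and Wasserman (2019) obtain local rates for Lipschitz densities, where the local effect comes from the size of the null density. We know of no earlier determination of the testing radius, or of the optimal r.n.f., at general boundary points of a Hölder ball.

Several tools are borrowed. We split the sample as Robins and van der Vaart do, estimate on a net as in Birgé (1983), and use Ingster's second moment method. The cutting of a dyadic tree in Lemma 4 resembles that of Cohen, DeVore, Petrushev and Xu (1999).

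## 3. Examples of hypotheses

Let $\beta=k$ be an integer.

**3.1. Extremal trajectories.** Here $|f^{(k)}|=Q$ a.e., and $f^{(k)}$ changes sign at most $n_0$ times. For $k=2$ this says that a body with bounded acceleration is under bang-bang control. The parameters are the initial values and the switching times. No member satisfies A4.

**3.2. Nearly extremal trajectories.** The same, with $|f^{(k)}|=Q-\eta$. The margin $\eta\in[0,Q]$ may depend on $\varepsilon$.

**3.3. Chattering.** Here $f^{(k)}(t)=Q\operatorname{sign}\sin(t^{-\nu})$ with $\nu>0$, so the switching times accumulate at zero.

## 4. Main results

**4.1. The local radius.** A random function $g$ with finitely many values is called *$N$-spread* if $\mathbf E\|\Pi g\|^2\le\frac12\mathbf E\|g\|^2$ for every orthogonal projection $\Pi$ of rank at most $N$.

**Definition 2.** For $f_0\in\Sigma$ and integer $N\ge1$ put
$$W_N(f_0)=\sup\big\{\mathbf E\|g\|^2:\ g\in\Sigma-f_0\text{ is $N$-spread},\ \|\mathbf Eg\|\le\delta\big\},$$
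$$r_\varepsilon^2(f_0)=\inf_{N\ge x}\big\{W_N(f_0)+\varepsilon^2\sqrt{Nx}\big\},\qquad r_\varepsilon(\Sigma_0)=\sup_{f_0\in\Sigma_0}r_\varepsilon(f_0).$$

The quantity $W_N$ is nonincreasing in $N$ and replaces the squared bias. Piecewise polynomial approximation gives $W_N\le CN^{-2\beta}$. Hence $r_\varepsilon(\Sigma_0)\le C\psi_\varepsilon=o(\varphi_\varepsilon(\beta))$.

**Proposition 1.** *For every $\beta>0$, $f_0\in\Sigma$ and $N\ge1$ there are a self-adjoint operator $A$ and a function $u\in L_2$ with $0\le A\le\mathrm{Id}$, $\operatorname{tr}A\le N$ and $\delta\|u\|\le W_N(f_0)$, such that*
$$\|g\|^2\le2\langle Ag,g\rangle+\langle u,g\rangle+W_N(f_0)\qquad\text{for all }g\in\Sigma-f_0 .\tag{4.1}$$

**4.2. The optimal factor.** We use two assumptions.

**B1.** There is $D$ such that, for small $\varepsilon$ and all $R\ge1$, every $\delta$-separated subset of $\Sigma_0$ contained in an $L_2$-ball of radius $R\delta$ has at most $e^{DxR}$ points.

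**B2.** $\|f\|_\infty\le L_0<L$ for all $f\in\Sigma_0$.

Assumption B1 holds at every level if $\Sigma_0$ has finite doubling dimension in $L_2$, for instance if it lies in a finite-dimensional space or has a bi-Lipschitz parametrization. It holds for every family satisfying A1–A3 when $\alpha_\varepsilon$ is a power of $\varepsilon$, since a $\delta$-separated set then has polynomial size.

We now construct the procedure. Put $r=r_\varepsilon(\Sigma_0)$. With an auxiliary independent Wiener process $w'$, the observations $X^\pm=X\pm\varepsilon w'$ are independent and have noise level $\sqrt2\varepsilon$. Let $F$ be a maximal $\delta$-separated subset of $\Sigma_0$, and let $\bar f$ maximize $2\int f\,dX^+-\|f\|^2$ over $F$.

For each $f_0\in F$ choose $N\ge x$ with $W_N(f_0)+\varepsilon^2\sqrt{Nx}\le2r^2$. Take $A$ and $u$ from Proposition 1, and let $a_i,\phi_i$ be the eigenvalues and orthonormal eigenfunctions of $A$. With $dY=dX^--f_0\,dt$, put
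$$T(f_0)=2\sum_ia_i\Big[\Big(\int\phi_i\,dY\Big)^2-2\varepsilon^2\Big]+\int u\,dY .$$
Let $\mathcal E=\{T(\bar f)\le C_*r^2\}$, where $C_*=C_*(D)$ is large, and let $\mathcal A=\{\mathbf P(\mathcal E\mid X)\ge1/2\}$. Define
$$(\hat\varrho_\varepsilon,f_\varepsilon^*)=\begin{cases}\big(r,\ \mathbf E(\bar f\mathbf 1_{\mathcal E}\mid X)/\mathbf P(\mathcal E\mid X)\big)&\text{on }\mathcal A,\\ \big(\varphi_\varepsilon(\beta),\ \hat f_\varepsilon\big)&\text{on }\mathcal A^c.\end{cases}$$
Here $\hat f_\varepsilon$ is the usual piecewise polynomial estimator, for which every moment of $\|\hat f_\varepsilon-f\|/\varphi_\varepsilon(\beta)$ is bounded uniformly on $\Sigma$. The conditional expectations are integrals over $w'$, so the procedure depends on $X$ alone.

**Theorem 1.** *Let $q>0$ and $\varepsilon^a\le\alpha_\varepsilon\le e^{-1}$, and assume B1.*

*(i) For every $\beta>0$ we have $\hat\varrho_\varepsilon\in\Omega_\varepsilon$ and $\limsup R_\varepsilon(f_\varepsilon^*,\hat\varrho_\varepsilon)\le M^*$, where $M^*<\infty$ depends only on $\beta,Q,L,D,q$.*

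*(ii) If $\beta$ is an integer and B2 holds, then $\hat\varrho_\varepsilon$ is an optimal r.n.f.*

**4.3. Evaluation of the radius.** Put $\zeta_\varepsilon=\varepsilon\,(x\ln\frac1\varepsilon)^{1/4}$.

**Theorem 2.** *Let $\beta=k$ be an integer, $\varepsilon^a\le\alpha_\varepsilon\le e^{-1}$, $f_0\in\Sigma$ and $\|f_0\|_\infty\le L_0<L$. As $\varepsilon\to0$:*

*(a) $c\zeta_\varepsilon\le r_\varepsilon(f_0)\le C\psi_\varepsilon$, uniformly in $f_0$.*

*(b) For fixed $f_0$, $r_\varepsilon(f_0)\asymp\psi_\varepsilon$ if $|f_0^{(k)}|<Q$ on a set of positive measure. Otherwise $r_\varepsilon(f_0)=o(\psi_\varepsilon)$.*

*(c) In Examples 3.1 and 3.2, for fixed $n_0$ and uniformly in $f_0$ and $\eta\in[0,Q]$,*
$$r_\varepsilon(f_0)\asymp\eta^{1/(4k+1)}\psi_\varepsilon+\zeta_\varepsilon .$$

*(d) In Example 3.3 with $0<\nu<1+\frac1{2k}$,*
$$r_\varepsilon(f_0)\asymp x^{1/4}\,\varepsilon^{\,1-\frac{\nu}{(\nu+1)(4k+2)}} .$$

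**Corollary 1.** *For a hypothesis as in Example 3.1 satisfying B2, and $\alpha_\varepsilon=\varepsilon^a$, the optimal second value is of order $\varepsilon\sqrt{\ln(1/\varepsilon)}$.*

**Remark 1.** For integer $\beta$ and $\|f_0\|_\infty<L$, $r_\varepsilon(f_0)$ is also the order of the minimax separation radius for testing $f=f_0$ within $\Sigma$, at level $\alpha_\varepsilon$ and with a fixed second type error below $1/10$. This follows from Theorem 1(i) with $\Sigma_0=\{f_0\}$, and from (5.4) below with $\tilde f=f_0$.

**Remark 2.** A condition like B2 is tacit in Lepski's lower bound too. Indeed, $f_0\equiv L$ satisfies A1–A4, but every $g\in\Sigma-f_0$ is nonpositive. For the piecewise polynomial projection $\Pi$ of rank about $N$,
$$\|g-\Pi g\|^2=\langle g-\Pi g,g\rangle\le CN^{-\beta}\int(-g).$$
Thus $W_N\le CN^{-\beta}\delta$, and Theorem 1(i) attains $O(x^{1/4}\varepsilon^{(4\beta+1)/(4\beta+2)})=o(\psi_\varepsilon)$ for every $\beta>0$.

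## 5. Proofs of Theorems 1 and 2

Below, $\varepsilon$ is small, and $3J$ is the concentric triple of an interval $J$. Except in the upper bound, $\beta=k$ is an integer and $\|f_0\|_\infty\le L_0<L$. In the lower bound, the constants $c,C$ depend only on $k,Q,L,L_0,a$.

### 5.1. Proof of Theorem 1

Put $\ell=\varepsilon^{2/(2k+1)}$ and $K=H(k,Q)-f_0$. The set $K$ is convex and contains $0$. Since $\|g\|_\infty\le C(\|g\|+\|g^{(k)}\|_\infty)$,
$$g\in CK,\ \|g\|\le C\quad\Longrightarrow\quad\lambda g\in\Sigma-f_0\ \text{ for }0\le\lambda\le c .\tag{5.1}$$
When convenient, we extend functions by zero and view $X$ as part of the same model on $\mathbf R$.

For $\mathbf t=(t_0<\dots<t_k)$, let $|\mathbf t|=t_k-t_0$ be the *span*, and let $M_{\mathbf t}$ be the B-spline of degree $k-1$ with these knots and integral one. It is supported on $[t_0,t_k]$, and
$$0\le M_{\mathbf t}\le\frac k{|\mathbf t|},\qquad M_{\mathbf t}[t_i]=\frac{k!}{\prod_{j\ne i}(t_j-t_i)} .\tag{5.2}$$
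Here $y[\tau]$ denotes the jump of $y^{(k-1)}$ at $\tau$. The sign of $M_{\mathbf t}[t_i]$ is $(-1)^i$.

We call $b_1,\dots,b_n$ a *free system* for $K$ if every subsum lies in $CK$, $\|b_i\|\ge c\varepsilon$, and $\sum_j|\langle b_i,b_j\rangle|\le C\varepsilon^2$ for all $i$. We need four lemmas.

**Lemma 1.** *If there is a free system for $K$ with $c\ln(1/\varepsilon)\le n\le\varepsilon^{-2}$, then $W_N(f_0)\ge c\varepsilon^2\sqrt{nx}$ for some $N\asymp n$, and $r_\varepsilon^2(f_0)\ge c\varepsilon^2\sqrt{nx}$. A free system with $n\asymp\ln(1/\varepsilon)$ always exists.*

**Lemma 2.** *Let $h_1,\dots,h_n$ be $L_2(\mathbf R)$-valued martingale differences for a filtration $(\mathcal F_j)$ on a finite probability space. Let $\rho_j\ge0$ be $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. Let $\Gamma$ be a symmetric matrix with nonnegative entries and row sums at most $C_0$, where $C_0\ge1$. Let $m\in L_2(\mathbf R)$ and $v>0$. Suppose that*

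1. *$|\langle h_i(\omega),h_j(\omega')\rangle|\le\Gamma_{ij}\rho_i(\omega)\rho_j(\omega')$ for all $i,j,\omega,\omega'$;*
2. *$\rho_j\le C_0\varepsilon$, $\mathbf E\rho_j^2\le C_0v$, $v\le\varepsilon^2$, $nv^2\le C_0\varepsilon^4x$ and $\|m\|\le C_0\delta$;*
3. *$\sum_j\mathbf E(\|h_j\|^2\mid\mathcal F_{j-1})\ge nv/C_0$ with probability at least $0.97$.*

*Let $nv/\varepsilon^2$ be large enough and $\lambda>0$ small enough, in terms of $C_0$. Then, for every estimator $\tilde f$ and every event $\mathcal B$ with $\mathbf P_{f_0}(\mathcal B^c)\le1.01\alpha_\varepsilon$, some value $y$ of $m+\sum h_j$ satisfies $\|y\|\le C(\delta+\sqrt{nv})$ and*
$$\mathbf P_f\{\mathcal B,\ \|\tilde f-f\|\ge c\lambda\sqrt{nv}\}\ge1/8,\qquad f=f_0+\lambda y .$$
*Here $c,C$ depend only on $C_0$.*

**Lemma 3.** *Let $y^{(k)}$ be a finite measure on $3J$ with at most $k-1$ sign changes on each subinterval of length $|J|/4$. If $|U\cap3J|\le|J|/(32k)$, then the variation of $y$ inside $J$ satisfies*
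$$\operatorname{Var}_Jy\le\frac C{|J|}\int_{3J\setminus U}|y| .$$

**Lemma 4.** *Suppose that $N\ge c\ln(1/\varepsilon)$ and $W_N(f_0)\ge c\varepsilon^2\sqrt{Nx}$. For arbitrarily small $\Delta>0$ there are $n\asymp N$, $v\asymp\varepsilon^2\sqrt{x/N}$, $m$ and $h_1,\dots,h_n$ satisfying the assumptions 1–3 of Lemma 2, such that every value $y$ of $m+\sum h_j$ is within $L_2$-distance $C\Delta(1+\|y\|)$ of $CK$. No constant depends on $\Delta$.*

Lemma 4 is the main step. It converts an arbitrary spread prior, of which only two moments are controlled, into a prior that cannot be detected.

#### 5.1.1. Proof of the theorem

**I (Upper bound).** Let $f\in\Sigma_0$, and choose $f_*\in F$ with $\|f-f_*\|\le\delta$. A point of $F$ at distance $d\ge4\delta$ from $f_*$ is preferred to $f_*$ with probability at most $\exp\{-d^2/(64\varepsilon^2)\}$. By B1,
$$\mathbf P_f\{\|\bar f-f_*\|\ge i_0\delta\}\le\sum_{i\ge i_0}e^{Dx(i+1)-i^2x/64}\le\alpha_\varepsilon/4$$
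for a large $i_0=i_0(D)$.

Now let $f\in\Sigma$ be arbitrary. Condition on $X^+$, and put $g=f-\bar f$ and $\mu=2\langle Ag,g\rangle+\langle u,g\rangle$. Then $T(\bar f)-\mu$ is the sum of a centered Gaussian variable with variance $2\varepsilon^2\|4Ag+u\|^2$ and of $4\varepsilon^2\sum a_i(\gamma_i^2-1)$, with $\gamma_i$ independent standard normal. By Lemma 1 of Laurent and Massart (2000), $|\sum a_i(\gamma_i^2-1)|\le2\sqrt{Nz}+2z$ outside an event of probability $2e^{-z}$.

Take $z=sx$ with $s\ge1$, and use $\delta\|u\|\le2r^2$ and $\delta^2\le\varepsilon^2\sqrt{Nx}\le2r^2$. With probability at least $1-4e^{-sx}$,
$$|T(\bar f)-\mu|\le C(\sqrt s\,r\|g\|+sr^2)\le\tfrac12\|g\|^2+C_1sr^2 .\tag{5.3}$$

If $\|g\|\le(i_0+1)\delta$, then $\mu\le Cr^2$. Taking $s=4$ and $C_*$ large, we obtain $\mathbf P_f(\mathcal E^c)\le\alpha_\varepsilon/2$ on $\Sigma_0$. Hence $\mathbf P_f(\mathcal A^c)\le\alpha_\varepsilon$ there, and $\hat\varrho_\varepsilon\in\Omega_\varepsilon$.

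For every $f\in\Sigma$, (4.1) gives $\mu\ge\|g\|^2-2r^2$. By (5.3),
$$\mathbf P_f\{\mathcal E,\ \|\bar f-f\|^2>2(2+C_*+C_1s)r^2\}\le4e^{-s},\qquad s\ge1 .$$
So all moments of $r^{-1}\|\bar f-f\|\mathbf 1_{\mathcal E}$ are bounded. Finally,
$$\|f_\varepsilon^*-f\|\mathbf 1_{\mathcal A}\le2\,\mathbf E(\|\bar f-f\|\mathbf 1_{\mathcal E}\mid X).$$
Jensen's inequality and the moment bound for $\hat f_\varepsilon$ prove (i) for $q\ge1$, and hence for all $q>0$.

**II (Lower bound).** Lemma 1 gives $N_0\asymp\ln(1/\varepsilon)$ with $W_{N_0}\ge c\varepsilon^2\sqrt{N_0x}$. Put $N_1=\lfloor r_\varepsilon^4(f_0)/(4\varepsilon^4x)\rfloor$.

If $N_1\ge\max(x,N_0)$, take $N=N_1$; Definition 2 gives $W_N\ge r_\varepsilon^2(f_0)/2$. Otherwise take $N=N_0$; then $N_1\le CN_0$, because $x\le a\ln(1/\varepsilon)$. In both cases Lemma 4 applies and $\varepsilon^2\sqrt{Nx}\ge cr_\varepsilon^2(f_0)$.

We have $nv/\varepsilon^2\asymp\sqrt{Nx}\to\infty$ and $nv\le CW_N\le C$. Apply Lemma 2 with a small constant $\lambda$, and replace $y$ by an element of $CK$ within distance $C\Delta$. By (5.1), the resulting signal lies in $\Sigma$. The replacement changes probabilities by at most $C\Delta/\varepsilon$. Taking $\Delta$ small, we conclude that $\mathbf P_{f_0}(\mathcal B^c)\le1.01\alpha_\varepsilon$ implies
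$$\inf_{\tilde f}\sup_{f\in\Sigma}\mathbf P_f\{\mathcal B,\ \|\tilde f-f\|\ge c\,r_\varepsilon(f_0)\}\ge1/10 .\tag{5.4}$$

Let $\varrho_\varepsilon\in\Omega_\varepsilon$ have second value $r'=o(r)$. Choose $f_0\in\Sigma_0$ with $r_\varepsilon(f_0)\ge r/2$, and put $\mathcal B=\{\varrho_\varepsilon=r'\}$. By (5.4), every estimator has risk at least $\frac1{10}(cr/2r')^q\to\infty$. ∎

#### 5.1.2. Proof of Lemma 1

Let $\xi_j$ be independent Bernoulli variables with mean $\pi=\theta\sqrt{x/n}\le C\theta$. By (5.1), $g=\lambda\sum\xi_jb_j\in\Sigma-f_0$ for a small constant $\lambda$. The Gram matrix has norm at most $C\varepsilon^2$. Therefore, for $\Pi$ of rank at most $N$,
$$\|\mathbf Eg\|^2\le C\lambda^2\pi^2n\varepsilon^2,\qquad\mathbf E\|g\|^2\ge c\lambda^2\pi n\varepsilon^2,\qquad\mathbf E\|\Pi g\|^2\le C\lambda^2\pi\varepsilon^2(\pi n+N).$$
For a small constant $\theta$ and $N=\lfloor\theta n\rfloor$, the function $g$ is $N$-spread and $\|\mathbf Eg\|\le\delta$. This gives the bound on $W_N$. The bound on $r_\varepsilon(f_0)$ follows by monotonicity of $W_N$.

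For dyadic $s\in[\ell,1/2]$, choose $E_s\subset(s/2,s)$ of measure $s/4$ and a sign $\sigma_s$ with $\sigma_sf_0^{(k)}\le0$ on $E_s$. Let $b_s$ vanish on $[s,1]$ and satisfy $b_s^{(k)}=\sigma_s\varepsilon s^{-k-1/2}\mathbf 1_{E_s}$. The sets $E_s$ are disjoint and $\varepsilon s^{-k-1/2}\le1$, so all subsums lie in $Q^{-1}K$. Moreover, $|b_s|\le\varepsilon s^{-1/2}\mathbf 1_{[0,s]}$, and $|b_s|\ge c\varepsilon s^{-1/2}$ on $[0,s/4]$. Hence the system is free. ∎

#### 5.1.3. Proof of Lemma 2

Put $H=\sum h_j$ and $S=nv/\varepsilon^2$. The difference $\|H\|^2-\sum_j\mathbf E(\|h_j\|^2\mid\mathcal F_{j-1})$ is a sum of martingale differences. Its second moment is at most
$$2\sum_j\mathbf E\|h_j\|^4+8\sum_j\mathbf E\Big(\sum_{i<j}\Gamma_{ij}\rho_i\Big)^2\,\mathbf E\rho_j^2\le Cnv\varepsilon^2 .$$
Put $d^2=nv/(2C_0)$. By the Chebyshev and Markov inequalities, for large $S$ the event
$$G=\Big\{\|H\|\ge d,\ \sum\rho_j^2\le100C_0nv\Big\}$$
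has probability at least $0.95$. On $G$ we have $\|H\|^2\le Cnv$.

Fix $\omega'$. Then $|\langle H(\omega'),h_j\rangle|\le(\Gamma\rho(\omega'))_j\,\rho_j\le C_0^3\varepsilon^2$. Successive conditioning and the inequality $e^z\le1+z+z^2$, $|z|\le1$, give
$$\mathbf E\exp\{t\langle H(\omega'),H\rangle/\varepsilon^2\}\le\exp\Big\{C_0^3t^2v\varepsilon^{-4}\sum_j\rho_j^2(\omega')\Big\},\qquad0<t\le C_0^{-3}.\tag{5.5}$$

*The event $\mathcal B$ remains likely.* Let $f_1=f_0+\lambda m$, and let $\bar{\mathbf P}$ be the mixture of the laws $\mathbf P_{f_1+\lambda H(\omega)}$. The second moment of $d\bar{\mathbf P}/d\mathbf P_{f_1}$ is the average over $\omega'$ of the left side of (5.5) with $t=\lambda^2$. The $\rho_j$ are independent and bounded by $C_0\varepsilon$, so this moment is at most
$$(1+C\lambda^4v^2\varepsilon^{-4})^n\le e^{C\lambda^4x}.$$
The second moment of $d\mathbf P_{f_1}/d\mathbf P_{f_0}$ is at most $e^{C\lambda^2x}$. Applying the Cauchy–Schwarz inequality twice, and using $x\ge1$, we get for small $\lambda$
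$$\bar{\mathbf P}(\mathcal B^c)\le(1.01\alpha_\varepsilon)^{1/4}e^{C\lambda^2x}\le0.8 .$$

*The signal cannot be recovered.* If $\omega,\omega'\in G$ and $\|H(\omega)-H(\omega')\|\le d$, then $\langle H(\omega),H(\omega')\rangle\ge d^2/2$. Apply (5.5) with a small constant $t$, using $v\le\varepsilon^2$. It shows that, for any ball of radius $d/2$, the probability that $G$ occurs and $H$ lies in this ball is at most $e^{-cS}$.

Let $\mathcal D_\omega=\{\|\tilde f-f_1-\lambda H(\omega)\|\le\lambda d/2\}$. By Fubini's theorem, $\mathbf E[\mathbf 1_G\mathbf P_{f_1}(\mathcal D_\omega)]\le e^{-cS}$. By the Cauchy–Schwarz inequality,
$$\mathbf E[\mathbf 1_G\mathbf P_{f_1+\lambda H(\omega)}(\mathcal D_\omega)]\le e^{(C\lambda^2-c)S/2}\le0.02$$
for small $\lambda$ and large $S$. Thus
$$\mathbf E[\mathbf 1_G\mathbf P_{f_1+\lambda H(\omega)}(\mathcal B\setminus\mathcal D_\omega)]\ge0.2-0.05-0.02>1/8,$$
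and some $\omega\in G$ has the required property. ∎

#### 5.1.4. Proof of Lemma 3

We use the following classical fact. If the nodes $s_i$ increase and carry no atoms of $y^{(k)}$, then the divided differences
$$[s_i,\dots,s_{i+k}]y=\frac1{k!}\int M_{(s_i,\dots,s_{i+k})}\,y^{(k)}(dt)$$
have no more sign changes in $i$ than $y^{(k)}$ has between the extreme nodes. This is the variation diminishing property of the totally positive B-spline kernel (Karlin (1968), Chapters 5 and 10).

Let $s$ be an interior point of $J$ carrying no atom. Divide each half of the interval of length $|J|/4$ centered at $s$ into $2k$ equal parts. Counting from $s$, keep the even-numbered parts. At least half of each part lies outside $U$. In each of them choose a node, carrying no atom, where
$$|y|\le\bar y:=32k|J|^{-1}\int_{3J\setminus U}|y| .$$
Together with $s$ this gives $c|J|$-separated nodes $s_0<\dots<s_{2k}$ with $s_k=s$.

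For $0\le i\le k$, the coefficient of $y(s)$ in $[s_i,\dots,s_{i+k}]y$ has sign $(-1)^i$, and all coefficients have modulus of order $|J|^{-k}$. If $|y(s)|>C\bar y$ with $C$ large, these divided differences have $k$ sign changes, which is impossible. So $|y|\le C\bar y$ inside $J$.

By Rolle's theorem, $y$ has at most $2k-1$ intervals of monotonicity in each quarter of $J$. The bound on the variation follows. ∎

#### 5.1.5. Proof of Lemma 4

Choose an $N$-spread $g\in\Sigma-f_0$ with $\|\mathbf Eg\|\le\delta$ and $\mathbf E\|g\|^2\ge W_N/2$.

**Step 1. Discretization.** Divide $[0,1]$ into cells of length $\Delta$. Call their midpoints $\tau$ the *inner knots*, and put
$$\kappa_\tau^\pm=\int_{\text{cell of }\tau}(Q\mp f_0^{(k)}),\qquad\text{so that }\kappa_\tau^++\kappa_\tau^-=2Q\Delta .$$
Replace $g$ by the spline of degree $k-1$ that has the same Taylor polynomial at $0$ and whose jump at $\tau$ is the integral of $g^{(k)}$ over the cell. This changes $g$ by $O(\Delta)$ uniformly. Conversely, a spline with inner jumps in $C[-\kappa_\tau^-,\kappa_\tau^+]$ is uniformly $O(\Delta)$-close on $[0,1]$ to an element of $CK$: spread each jump over its cell in proportion to $Q\mp f_0^{(k)}$.

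Add the *outer knots* $-i\Delta'$ and $1+i\Delta'$, $1\le i\le k$. Every spline on $[0,1]$ with the inner knots extends uniquely to a compactly supported spline with these additional knots. The extension stays bounded as $\Delta'\to0$, and the space is finite-dimensional. So we can choose $\Delta'$ such that the norm of every such spline outside $[0,1]$ is at most $\Delta$ times its norm inside.

At the outer knots take $\kappa_\tau^\pm$ so large that all values of the extended $g$ belong to
$$K_\Delta=\{y\text{ a compactly supported spline with these knots}:\ -\kappa_\tau^-\le y[\tau]\le\kappa_\tau^+\text{ for all }\tau\}.$$
It now suffices to construct $m+\sum h_j$ with values in $CK_\Delta$.

We keep the letter $g$ for the spline, and put $\mathsf T=\mathbf E\|g\|^2$. For small $\Delta$ we have $\mathsf T\ge c\varepsilon^2\sqrt{Nx}$, $\|\mathbf Eg\|\le2\delta$, and
$$\big(\mathbf E\operatorname{dist}^2(g,V)\big)^{1/2}\ge0.7\sqrt{\mathsf T}\qquad\text{whenever }\dim V\le N.\tag{5.6}$$
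Put $v=\theta\varepsilon^2\sqrt{x/N}$, with the constant $\theta$ so small that $v\le\min(\mathsf T/N,\varepsilon^2/2)$.

**Step 2. Decomposition into B-splines.** The jumps of a nonzero compactly supported spline annihilate the polynomials of degree less than $k$, so they change sign at least $k$ times. Among the $(k+1)$-tuples of knots with nonzero alternating jumps, choose one of least span. Subtract the largest multiple of its B-spline, with matching signs, that reverses no jump. At least one jump disappears.

Repeating this for each value of $g$ gives a finite sum $g=\sum c_{\mathbf t}M_{\mathbf t}$ with two properties.

**(P1)** At each knot $\tau$, all nonzero jumps of the terms have the sign of $g[\tau]$.

**(P2)** The jumps of any subsum of terms with span greater than $s$ change sign at most $k-1$ times on each interval of length $s$.

For (P2), consider the remainder at the moment when the first term of span greater than $s$ is chosen. It has no alternating tuple of span at most $s$, and all later terms follow its signs.

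**Step 3. Blocks.** Consider the two dyadic grids $\{2^{-j}([0,1)+i+(-1)^je/3)\}$, $e=0,1$. At level $j$ their endpoints are at least $2^{-j}/3$ apart. So each term can be assigned to an interval $I$ of one of the grids that contains its support and satisfies $3|\mathbf t|<|I|\le6|\mathbf t|$.

Sort the terms into four classes, by grid and by the sign of $c_{\mathbf t}$. In each class we work with the finite forest of grid intervals that meet $[-\frac12,\frac32]$ and have lengths between the least assigned length and $8$.

Fix a class. Let $e_I=\sum|c_{\mathbf t}|M_{\mathbf t}$, summed over its terms assigned to $I$. By (5.2),
$$0\le e_I\le6k|I|^{-1/2}\|e_I\|\mathbf 1_I .$$
Proceed from the leaves upwards. Let $\mathcal S(I)$ consist of $I$ and of the members of $\mathcal S(I')$ for the unmarked children $I'$ of $I$. Put $B_I=\sum_{J\in\mathcal S(I)}e_J$, and *mark* $I$ if $\mathbf E\|B_I\|^2\ge v$. The marks and the sets $\mathcal S(I)$ are not random.

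Let $\mathcal I$ be a family of nodes with disjoint sets $\mathcal S(I)$. We claim that
$$\langle B_I(\omega),B_{I'}(\omega')\rangle\le\Gamma_{II'}\|B_I(\omega)\|\,\|B_{I'}(\omega')\|,\qquad\sum_{I,I'\in\mathcal I}\Gamma_{II'}\le C\,\#\mathcal I,\tag{5.7}$$
for a nonrandom symmetric matrix $\Gamma$ with nonnegative entries.

Only nested pairs $I'\subsetneq I$ need attention. Let $d$ be the number of $I''\in\mathcal I$ with $I'\subseteq I''\subsetneq I$, and let $I''$ be the largest of them. Then $|I''|\ge2^{d-1}|I'|$. Since $\mathcal S(I)$ is a connected subtree not containing $I''$, each of its members that meets $I''$ contains $I''$. By positivity $\|e_J\|\le\|B_I\|$ for $J\in\mathcal S(I)$, and summing a geometric series gives $B_I\le C|I''|^{-1/2}\|B_I\|$ on $I''$. So we may take $\Gamma_{II'}=C2^{-d/2}$. For given $I'$ and $d$ there is at most one $I$, which proves (5.7).

**Step 4. Some class has more than $n_1=\lfloor c_1N\rfloor$ marked nodes, for a small constant $c_1$.** Suppose not. Write $g=y+z$, where $y$ is the sum of the terms assigned to nodes marked in their class.

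In each class, the unmarked nodes are partitioned into the sets $\mathcal S(I)$, where $I$ is an unmarked root or an unmarked child of a marked node. There are at most $2n_1+2$ such $I$, and each has $\mathbf E\|B_I\|^2<v$. By (5.7),
$$\mathbf E\|z\|^2\le Cn_1v\le Cc_1\mathsf T .\tag{5.8}$$

We next approximate $y$ by a nonrandom subspace. Let $U_j$ be the union of the marked intervals, of all classes, with length at most $2^{-j}$. Off $U_j$, the function $y$ equals the subsum $y_j$ of its terms assigned to longer intervals. These terms have span greater than $2^{-j}/4$.

Call a standard dyadic interval $J\subset[-1,2)$ of length $2^{-j}\le1$ *crowded* if $|3J\cap U_j|>|J|/(32k)$. The number of crowded intervals is at most $C\sum_j2^j|U_j|\le Cn_1$.

For $t\in[-1,2)$, let $J(t)$ be the longest uncrowded $J\ni t$, of length $2^{-j}\le1$, for which $t\notin U_j$. It exists because $U_j$ is eventually empty. Either $|J(t)|=1$, or its parent is crowded, or it meets a marked interval of twice its length. Hence the sets $E_J=\{t:J(t)=J\}$ form a nonrandom partition of $[-1,2)$ with at most $Cn_1$ nonempty members.

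On $E_J$ we have $y=y_j$. By (P2) and Lemma 3,
$$\operatorname{Var}_Jy_j\le\frac C{|J|}\int_{3J\setminus U_j}|y|\le C\inf_J\mathcal My,$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. Cut each $E_J$ into $p$ consecutive parts of equal measure, and let $V$ be the span of their indicators. Since $\mathcal M$ is bounded on $L_2$,
$$\operatorname{dist}^2(y,V)\le\sum_J\frac{|E_J|}p(\operatorname{Var}_Jy_j)^2\le\frac Cp\|\mathcal My\|^2\le\frac1{16}\|y\|^2$$
for a large constant $p$, independent of $c_1$. Therefore $\operatorname{dist}(g,V)\le\frac14\|g\|+\frac54\|z\|$, while $\dim V\le Cpc_1N$. For small $c_1$, this and (5.8) contradict (5.6).

Fix such a class, with sign $\sigma$, and $n_1$ of its marked nodes. Call one of these nodes *large* if $\|B_I(\omega)\|>\varepsilon$ for some $\omega$.

**Step 5. The case where at least half of the nodes are not large.** By (5.7), we can retain $n\ge n_1/4$ of these nodes, $I_1,\dots,I_n$, so that the row sums of $\Gamma$ are bounded by a constant.

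Let $g_1,\dots,g_n$ be independent copies of $g$. Let $\xi_j$ be further independent Bernoulli variables with mean $1/2$, and let $\mathcal F_j$ be generated by $(g_i,\xi_i)_{i\le j}$. Let $B_j$ be the block $B_{I_j}$ of $g_j$, multiplied by a nonrandom factor in $(0,1]$ so that $\mathbf E\|B_j\|^2=v$. Put $Y_{j\tau}=\sigma B_j[\tau]$. By (P1),
$$(Y_{j\tau})_\pm\le\kappa_\tau^\pm,\qquad\sum_j\mathbf E(Y_{j\tau})_\pm\le\mathbf E(g[\tau])_\pm\le\kappa_\tau^\pm .\tag{5.9}$$

Nested blocks may use the same knots, so their independent sum can violate the constraints. We therefore thin them. Put $\Lambda=300(k+1)$. Call $\tau$ *blocked at time $j$* if $\sum_{i<j}(Y_{i\tau})_\pm>\Lambda\kappa_\tau^\pm$ for one of the two signs. By (5.9), this has probability at most $2/\Lambda$. Let $\tilde B_j$ be $B_j$ without the terms that have a blocked knot, and put
$$b_j=\sigma\xi_j\tilde B_j,\qquad h_j=b_j-\mathbf E(b_j\mid\mathcal F_{j-1}),\qquad m=\mathbf Eg .$$

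By construction, $\sum b_j\in(\Lambda+1)K_\Delta$. By (5.9), for each sign,
$$0\le\mathbf E(g[\tau])_\pm-\sum_j\mathbf E\big((b_j[\tau])_\pm\mid\mathcal F_{j-1}\big)\le\kappa_\tau^\pm .$$
Thus $m-\sum\mathbf E(b_j\mid\mathcal F_{j-1})\in K_\Delta$, and $m+\sum h_j\in(\Lambda+2)K_\Delta$.

We have $|h_j|\le B_j+\mathbf EB_j$ pointwise. So conditions 1 and 2 of Lemma 2 hold with $\rho_j=\|B_j\|+\mathbf E\|B_j\|$.

Given $g_j$, each term of $B_j$ is deleted with probability at most $2(k+1)/\Lambda=1/150$. The terms are nonnegative, so
$$\mathbf E(\|B_j\|^2-\|\tilde B_j\|^2)\le2\,\mathbf E\langle B_j-\tilde B_j,B_j\rangle\le v/75 .$$
The variables $v-\mathbf E(\|\tilde B_j\|^2\mid\mathcal F_{j-1})$ are nonnegative. By Markov's inequality, their sum exceeds $nv/2$ with probability at most $2/75<0.03$. Finally, the factor $\xi_j$ ensures that
$$\mathbf E(\|h_j\|^2\mid\mathcal F_{j-1})\ge\tfrac14\mathbf E(\|\tilde B_j\|^2\mid\mathcal F_{j-1}).$$
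This proves condition 3.

**Step 6. The case where at least half of the nodes are large.** We construct a free system for $K_\Delta$. Discard the boundedly many large nodes longer than $1/4$. For each remaining large $I$, choose a minimal large node $I_*\subseteq I$. Distinct minimal nodes are disjoint.

For each minimal node fix a function $b_*=\sum d_{\mathbf t}M_{\mathbf t}$, with $d_{\mathbf t}>0$ and $\|b_*\|=\varepsilon$, by scaling down a value of $B_{I_*}$. Then $\sigma b_*\in K_\Delta$, and by (5.2)
$$Z:=\sum d_{\mathbf t}/|\mathbf t|\ge\|b_*\|_\infty/k\ge\varepsilon|I_*|^{-1/2}/k .$$
One endpoint of $I_*$ lies inside $(0,1)$. Integrating the inner jumps from that endpoint gives $|b_*|\le C(|I_*|+\Delta)^k$ on $[0,1]$. Since the norm of $b_*$ on $[0,1]$ is at least $\varepsilon/2$, we get $|I|\ge|I_*|\ge c\ell$ for small $\Delta$.

There is an interval $E\subset[0,1]$ of length $|I|/2$ at distance $|I|/2$ from $I$. By symmetry, assume it lies to the right of $I$. Since $\kappa_s^++\kappa_s^-=2Q\Delta$, there are a sign $\sigma'$ and a set $E'$ of at least $c|I|/\Delta$ knots in $E$ with $\kappa_s^{\sigma'}\ge Q\Delta$.

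For a term $\mathbf t$ of $b_*$ and $s\in E'$, consider the two splines
$$\sigma M_{(t_0,\dots,t_{k-1},s)}\qquad\text{and}\qquad-\sigma M_{(t_1,\dots,t_k,s)} .$$
By (5.2), their jumps at the knots shared with $\mathbf t$ have the same signs as those of $\sigma M_{\mathbf t}$, and at most $2|\mathbf t|/|I|$ times the modulus. Their jumps at $s$ have opposite signs and modulus at most $C|I|^{-k}$. Let $M_{\mathbf t,s}$ be the one whose jump at $s$ has sign $\sigma'$. The same alternative is chosen for all $\mathbf t$ and $s$. Put
$$b_I=\varepsilon|I|^{1/2}\sum_{\mathbf t}\frac{d_{\mathbf t}}{Z|\mathbf t|}\cdot\frac1{\#E'}\sum_{s\in E'}M_{\mathbf t,s} .$$
This function has constant sign, $|\int b_I|=\varepsilon|I|^{1/2}$, and $|b_I|\le2k\varepsilon|I|^{-1/2}\mathbf 1_{3I}$. In particular, $\|b_I\|\asymp\varepsilon$. Its jumps are of two kinds.

- At $\tau\in I_*$, the jump has the sign of $\sigma b_*[\tau]$. By (P1) and the bound on $Z$, its modulus is at most $2k(|I_*|/|I|)^{1/2}|b_*[\tau]|$.
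- At $s\in E'\subset3I$, the jump has sign $\sigma'$ and modulus at most $C\Delta(\ell/|I|)^{k+1/2}$.

At any fixed knot, both bounds sum geometrically over $I$. So every subsum of the $b_I$ lies in $CK_\Delta$.

For $|I'|\le|I|$ we have $|\langle b_I,b_{I'}\rangle|\le C\varepsilon^2(|I'|/|I|)^{1/2}$. For fixed $I'$, this inner product is nonzero for only boundedly many $I$ of each such length. Hence the moduli of all entries of the Gram matrix sum to at most $Cn_1\varepsilon^2$. Removing the half of the functions with the largest row sums leaves a free system $b_1,\dots,b_n$ with $n\asymp N$.

Let $\xi_j$ be independent Bernoulli variables with mean $\pi=v/\varepsilon^2\le1/2$. Put
$$h_j=(\xi_j-\pi)b_j,\quad m=\pi\sum b_j,\quad\rho_j=\varepsilon|\xi_j-\pi|,\quad\Gamma_{ij}=|\langle b_i,b_j\rangle|/\varepsilon^2 .$$
Then $\|m\|^2\le Cnv^2/\varepsilon^2\le C\delta^2$ and $\mathbf E\|h_j\|^2\asymp v$, so conditions 1–3 hold. Also $m+\sum h_j=\sum\xi_jb_j\in CK_\Delta$. ∎

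### 5.2. Proof of Theorem 2

Part (a) follows from Lemma 1 and Section 4.1. The remaining upper bounds use the following consequence of Definition 2. If $\dim V\le N$ and $\operatorname{dist}^2(g,V)\le\frac14\|g\|^2+\Psi(g)$ on $\Sigma-f_0$, then
$$W_N\le4\sup\{\mathbf E\Psi(g):\ g\in\Sigma-f_0,\ \|\mathbf Eg\|\le\delta\}.\tag{5.10}$$

**(b)** Suppose that $E=\{|f_0^{(k)}|\le Q-\eta\}$ has positive measure for some $\eta>0$. Divide $[0,1]$ into $p$ equal cells. By the Lebesgue density theorem, for large $p$ at least $cp$ cells lie in $E$ up to a fraction $1/(4k+2)$ of their length.

Divide such a cell into $2k+1$ equal parts, and let $E_0,\dots,E_k$ be the intersections of $E$ with the odd-numbered parts. Average $M_{\mathbf t}$ over $\mathbf t\in\prod E_i$ and rescale. This gives a bump $b$ supported in the cell, with $|b^{(k)}|\le\eta\mathbf 1_E$, $\|b\|_\infty\le L-L_0$ and $\|b\|^2=c\eta^2p^{-2k-1}$.

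The sum of $2N$ such bumps with independent symmetric signs is centered and $N$-spread. Taking $p\asymp N$ gives $W_N\ge c\eta^2N^{-2k}$, and therefore
$$r_\varepsilon(f_0)\ge c\,\eta^{1/(4k+1)}\psi_\varepsilon .\tag{5.11}$$
If $E$ has full measure, the constant does not depend on $f_0$ or $\eta$.

Now let $f_0^{(k)}=Q\sigma$ with $|\sigma|=1$ a.e. Then $|g^{(k)}|=-\sigma g^{(k)}\le2Q$ on $\Sigma-f_0$. For $\chi\in C_c^\infty(0,1)$ and $\|\mathbf Eg\|\le\delta$, integration by parts gives
$$\mathbf E\int|g^{(k)}|\le2Q\|\sigma-\chi\|_1+\delta\|\chi^{(k)}\| .$$
The infimum of the right side over $\chi$ tends to zero with $\varepsilon$. Piecewise polynomials on $p$ cells approximate $g$ with squared error at most $Cp^{-2k}\int|g^{(k)}|$. By (5.10), $W_N\le o(1)N^{-2k}$ uniformly in $N\ge k$. Hence $r_\varepsilon(f_0)=o(\psi_\varepsilon)$.

**(c)** The lower bound follows from (a) and (5.11). Suppose that $f_0^{(k)}$ has constant sign on $3J\subset[0,1]$, and let $t_J\in J$. For the appropriate sign, the $k$-th derivative of $g\mp\eta(t-t_J)^k/k!$ has no sign change on $3J$. By Lemma 3, step functions with $p$ equal steps approximate $g$ on $J$ with squared error at most
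$$\frac Cp\Big(\int_{3J}g^2+\eta^2|J|^{2k+1}\Big).\tag{5.12}$$

Let $\mathcal Z$ consist of $0$, $1$ and the switching times, and let $p_1\ge1$. Cover the points at distance at least $\varepsilon^2$ from $\mathcal Z$ by disjoint Whitney intervals, with
$$|J|\asymp\min\{1/p_1,\operatorname{dist}(J,\mathcal Z)\},\qquad|J|\le\tfrac12\operatorname{dist}(J,\mathcal Z).$$
There are $O(p_1+\ln\frac1\varepsilon)$ of them, and the intervals $3J$ have bounded overlap. The uncovered set contributes $O(\varepsilon^2)$ to $\|g\|^2$.

Take $p$ a large constant. Then (5.10) and (5.12) give $W_N\le C(\eta^2p_1^{-2k}+\varepsilon^2)$ for some $N\asymp p_1+\ln\frac1\varepsilon$ with $N\ge x$. Optimizing over $p_1\ge1$ proves (c).

**(d)** Let $z_1>z_2>\dots$ be the zeros of $\sin(t^{-\nu})$ in $(0,1)$. The gaps between them satisfy $z_i-z_{i+1}\asymp z_i^{\nu+1}\asymp i^{-1-1/\nu}$. Choose a zero $R=z_n\asymp\ell^{1/(\nu+1)}$ so that all gaps down to $z_{n+1}$ exceed $10\ell$. Then $n\asymp R/\ell\asymp\ell^{-\nu/(\nu+1)}$. We must show that $r_\varepsilon^2(f_0)\asymp\varepsilon^2\sqrt{nx}$.

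*Lower bound.* The gaps with $n\le i\le2n$ have length of order $\ell$. Group them into runs of $k+1$. In each run, average the B-splines having one knot in the middle third of each gap, and multiply by $\pm c\ell^{k+1}$. With the appropriate sign, the result lies in $K$ and has norm of order $\varepsilon$. These bumps have disjoint supports, so they form a free system. Apply Lemma 1.

*Upper bound.* Let a weight $s\ge0$ on an interval $J$ satisfy $|\{s\le z\}|\le Cz|J|$ for all $z>0$. Then $\int_J|g^{(k)}|\le Cz|J|+z^{-1}\int_Js|g^{(k)}|$. Optimizing in $z$ shows that the Taylor polynomial approximates $g$ on $J$ with squared error at most
$$|J|^{2k-1}\Big(\int_J|g^{(k)}|\Big)^2\le C|J|^{2k}\int_Js\,|g^{(k)}| .\tag{5.13}$$
Put $\mu=2k(\nu+1)/(4k+1)<1$ and $h(t)=\ell(t/R)^\mu$. We cover $[0,1]$ as follows.

1. On $[0,\ell]$ use one polynomial, and on $[1-\varepsilon^2,1]$ use zero. The squared error is $O(\varepsilon^2)$.
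2. Divide $[\ell,R]$ into intervals of length of order $h(t)$. Their number is $O(\int_0^Rdt/h)=O(n)$. Here $ct^{\nu+1}\le h(t)\le t$, so (5.13) applies with $s=|\sin(t^{-\nu})|$.
3. On $[z_i-\ell,z_i+\ell]$, $i\le n$, apply (5.13) with $s=|t-z_i|/\ell$.
4. Cover the rest by Whitney intervals and apply (5.12) with $\eta=0$. Their number is $O\big(\sum_{i\le n}\ln(Cn/i)+\ln\frac1\varepsilon\big)=O(n)$.

We combine the weights of items 2 and 3 into one function $\chi=\chi_0+\sum_{i=1}^n\chi_i\in C_c^\infty(0,1)$ having the sign of $\sin(t^{-\nu})$. Let $\chi_0$ be $h(t)^{2k}\sin(t^{-\nu})$ times a nonnegative cutoff that equals one on $[\ell,R]$, is supported in $[\ell/2,2R]$, and has $j$-th derivative $O(t^{-j})$. Let $\chi_i$ be $\pm\ell^{2k-1}(t-z_i)$, cut off smoothly between distances $\ell$ and $2\ell$ from $z_i$. Then
$$|\chi_0^{(k)}(t)|\le Ch(t)^{2k}t^{-k(\nu+1)}\le C\ell^k(t/R)^{-\mu/2},\qquad\|\chi_i^{(k)}\|^2\le C\ell^{2k+1}.$$
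The $\chi_i$ with $i\ge1$ have disjoint supports, so $\|\chi^{(k)}\|^2\le Cn\varepsilon^2$.

Since $\chi g^{(k)}\le0$, (5.10) applies with $N\asymp n$ and $\Psi(g)=C\varepsilon^2-C\int\chi g^{(k)}$. Integration by parts gives
$$W_N\le C\varepsilon^2+C\delta\|\chi^{(k)}\|\le C\varepsilon^2\sqrt{nx}.\qquad∎$$

## 6. Appendix. Proof of Proposition 1

Write $W=W_N(f_0)$. The pairs $(A,u)$ allowed in the proposition form a convex, weakly compact subset of the product of the Hilbert–Schmidt space and $L_2$. For each $g$, the function
$$\Phi_g(A,u)=\|g\|^2-2\langle Ag,g\rangle-\langle u,g\rangle$$
is affine and weakly continuous. The minimax theorem of Fan (1953) allows one to exchange minimum and supremum for a function that is affine in each of two variables ranging over convex sets, when the first set is compact and the function is continuous in the first variable. It therefore suffices to find, for each finitely valued random $g\in\Sigma-f_0$, a pair with $\mathbf E\Phi_g\le W$.

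If $g$ is not $N$-spread, take $u=0$ and let $A$ be a projection that violates the definition. If $g$ is $N$-spread and $\|\mathbf Eg\|\le\delta$, take $A=0$ and $u=0$.

Finally, let $g$ be $N$-spread with $\|\mathbf Eg\|=t\delta$, $t>1$. Multiplying $g$ by an independent Bernoulli variable with mean $1/t$ gives a random function admissible in Definition 2. Hence $\mathbf E\|g\|^2\le tW$. With $A=0$ and $u=W\,\mathbf Eg/(\delta\|\mathbf Eg\|)$, we obtain $\mathbf E\Phi_g\le0$. ∎

## References

1. Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* **47**, 1893–1927.
2. Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32**, 528–551.
3. Bellec, P. C. (2016). Adaptive confidence sets in shape restricted regression. arXiv:1601.05766.
4. Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.
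5. Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* **156**, 889–919.
6. Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* **34**, 202–228.
7. Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. arXiv:1306.5899.
8. Cohen, A., DeVore, R., Petrushev, P. and Xu, H. (1999). Nonlinear approximation and the space $BV(\mathbf R^2)$. *Amer. J. Math.* **121**, 587–628.
9. Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. USA* **39**, 42–47.
10. Hoffmann, M. and Lepski, O. (2002). Random rates in anisotropic regression. *Ann. Statist.* **30**, 325–396.
11. Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* **2**.
12. Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.
13. Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.
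14. Lepski, O. V. (1997). How to improve accuracy of estimation. SFB 373 Discussion Paper 1997,21, Humboldt University, Berlin.
15. Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229–253.
16. Wei, Y. and Wainwright, M. J. (2020). The local geometry of testing in ellipses: tight control via localized Kolmogorov widths. *IEEE Trans. Inform. Theory* **66**; arXiv:1712.00711.
17. Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* **47**, 994–1024.
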